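\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\NReg}{\mathrm{NashRegret}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\oQ}{\overline Q}
\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\title{Dominant Strategies Are Exponentially Hard to Learn:\\ Gap-Dependent Bounds against an Arbitrary Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A suboptimality gap usually turns square-root regret into logarithmic regret. Dou, Yang, Wang and Du claimed that this remains true in linear turn-based stochastic games when the learner competes with the best response to each policy of an arbitrary opponent. Their bound is $\widetilde{\mathcal O}(d^3H^5/g)$, where $g$ is the smallest positive gap over all pure opponent policies. A guarantee of this kind requires a dominant strategy, and we show that it fails even when one exists. With $S$ states per step and horizon $H$, learning a dominant strategy costs $\exp(\widetilde\Theta(\min\{S,H\}))$, up to polynomial factors and a logarithm of the number of episodes. The lower bound holds in deterministic games with two actions, $g=1$ and observed opponent actions. We then prove two corrected forms of the claim. Under strict dominance the regret is $\widetilde{\mathcal O}(d^3H^5/g^2)$, and the exponent of $g$ is optimal. Against the value of the game, the rate $\widetilde{\mathcal O}(d^3H^5/g)$ is attainable with no dominance assumption.
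\end{abstract}
\tableofcontents

\section{Introduction}
In single-agent reinforcement learning, a positive gap between optimal and suboptimal actions gives regret that is logarithmic in the number $K$ of episodes \cite{SJ19,YYD21,HZG21}. Dou, Yang, Wang and Du \cite{DYWD21} studied such bounds for two-player turn-based stochastic games (2-TBSG). Their first three theorems concern self-play. Their fourth concerns the \emph{independent setting}, where the learner controls only the max-player and the opponent changes its policy at will. For this setting they introduce an unusual gap, minimized over all pure policies of the opponent. They state that the regret against the best response in each episode is $\widetilde{\mathcal O}(d^3H^5/g)$, where $g$ is this gap and $d$ is the feature dimension.

That statement is false for a simple reason. If best responses to different opponent policies conflict, the learner has to guess, and its regret is linear (Proposition~\ref{prop:linear}). The proof in \cite[Appendix D.5]{DYWD21} uses $V^*=\max_aQ^*$ at the min-player's steps as well as the max-player's.

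The real question concerns games without such a conflict, in which one policy is a best response to everything. We call them \emph{dominant}. A learner who knows a dominant game has zero regret and needs no information about the opponent. All it must learn is a fixed transition model, and it observes the actions of both players. One would therefore expect polynomial cost. We show that this is wrong, and we find conditions under which polynomial bounds do hold. There are three contributions.

\begin{itemize}
\item We construct deterministic dominant games with gap $1$, two actions and $S,H=\mathcal O(n)$ in which every learner has regret at least $\frac14\min\{K/(n+1),2^n\}-1$. Conversely, with $A$ actions, one algorithm has regret $\min\{A^H,(AH/g)^{\mathcal O(S)}\}\cdot\mathrm{poly}(S,A,H,1/g)\log K$ in all tabular dominant games. So the exponent is $\min\{S,H\}$ up to a logarithmic factor.

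\item In \emph{strictly} dominant linear games, where the opponent cannot create or break ties, we obtain regret $\widetilde{\mathcal O}(d^3H^5/g^2)$. We also prove a lower bound $\widetilde\Omega(1/g^2)$ in games of size $\mathcal O(\log(1/g))$. The usual $1/g$ dependence is thus impossible with polynomial factors in $d$ and $H$.

\item If the benchmark is the value of the game, we obtain $\widetilde{\mathcal O}(d^3H^5/g)$ in every linear 2-TBSG against every opponent. This is the rate stated in \cite{DYWD21}, under their gap assumption. Their gap cannot be replaced by the gap at equilibrium.
\end{itemize}

The lower bounds rest on one device. We take a combination lock and pass its prize through the exits of the correct digits, in reverse order. The opponent can then spoil a correct digit only by spoiling every alternative too. This makes the combination dominant, and the transitions responsible stay out of the learner's sight. The upper bound for dominant games rests on a substitution argument: before step $h$, the dominant policy of a wrong model is as good as the true one, provided the two models can produce the same values at step $h$.

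\section{Related Works}
\paragraph{Hardness against Adversarial Opponents}
Tian, Wang, Yu and Sra \cite{TWYS21} prove a lower bound $\Omega(\min\{\sqrt{2^HK},K\})$ against the best fixed policy when the opponent's actions are hidden. They need only two states per step. The closest result to our Theorem~\ref{thm:lower} is by Liu, Wang and Jin \cite{LWJ22}, who prove $\Omega(\min\{K,2^H\}/H)$ with observed actions. They simulate the latent MDPs of Kwon, Efroni, Caramanis and Mannor \cite{KECM21}, in which a small mixture of deterministic environments hides an action sequence. Our Lemma~\ref{lem:mask} is a version of that idea. Upper bounds exponential in $H$ for adversarial transitions appear in \cite{SLM26,WJSZ26}.

In the games of \cite{TWYS21,LWJ22} the opponent dictates the transitions and holds the secret, so no dominant strategy exists. In dominant games our regret coincides with theirs, and Theorem~\ref{thm:lower} gives exponential hardness on this much smaller class. Theorem~\ref{thm:upper} shows that, on this class, a bounded number of states no longer suffices for hardness.

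\paragraph{Competing with the Value of the Game}
This weaker benchmark goes back to R-max \cite{BT02}. Regret of order $\sqrt K$ is known for linear games \cite{XCWY20} and for tabular games with hidden opponent actions \cite{LLRZ26}. Ito, Luo, Maiti, Tsuchiya and Wu \cite{ILMTW26} obtain logarithmic regret against the pure maximin value in one-shot games. We know of no earlier valid bound for linear Markov games against an arbitrary opponent that is polylogarithmic in $K$ and polynomial in $d$, $H$ and an inverse gap.

\paragraph{Techniques}
Algorithm~\ref{alg:list} uses the known-state method of \cite{KS02,BT02}. Algorithm~\ref{alg:lsvi} builds on LSVI-UCB \cite{JYWJ20} and on the paired upper and lower estimates of \cite{XCWY20,DYWD21}. Rounding estimates to a finite class is used in \cite{VPSS22}, and discarding small bonuses is the clipping idea of \cite{SJ19}.

\section{Preliminaries and Notations}
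\paragraph{The Game}
An episode has $2H$ steps. The max-player moves at odd steps and the min-player at even steps. Steps $2i-1$ and $2i$ form \emph{round} $i$. Each step has at most $S<\infty$ states, and each player has at most $A$ actions, where $A\ge2$. Rewards $r_h(s,a)\in[0,1]$ are deterministic, and $\PP_h(\cdot|s,a)$ is the transition law. A state is \emph{idle} if all actions there have the same effect.

We write $V_h^{\pi,\mu}$ for the value of a policy pair and $V_h^*$ for the minimax value. The functions $V_h^{\dagger,\mu}$ and $Q_h^{\dagger,\mu}$ are the values when the max-player best-responds to $\mu$. All values vanish at step $2H+1$.

\paragraph{Independent Setting}
Before episode $k$, the opponent chooses an initial state $s_1^k$ and a pure Markov policy $\mu^k$, knowing the earlier episodes. The learner's policy $\pi^k$ may randomize and use the history. The learner does not know $r$ or $\PP$. It observes the states, rewards and both players' actions along the trajectory. With $(y)_+=\max\{y,0\}$, define
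\[
\Reg(K)=\sum_{k=1}^K\big(V_1^{\dagger,\mu^k}-V_1^{\pi^k,\mu^k}\big)(s_1^k),\qquad
\NReg(K)=\sum_{k=1}^K\Big(\big(V_1^*-V_1^{\pi^k,\mu^k}\big)(s_1^k)\Big)_+ .
\]
The first is the regret in \cite[Theorem 4]{DYWD21}.

\paragraph{Gaps}
Following \cite{DYWD21}, let $\gap_h^\mu(s,a)=|V_h^{\dagger,\mu}(s)-Q_h^{\dagger,\mu}(s,a)|$. Let $\gap^+_{\min}$ be its least positive value over all $h,s,a$ and all pure Markov $\mu$. Our algorithms are given $K$ and a number $g\in(0,1]$ with $g\le\gap^+_{\min}$. Their analyses use this inequality only at odd steps. Telescoping the Bellman equation gives
\begin{equation}\label{eq:split}
\big(V_1^{\dagger,\mu}-V_1^{\pi,\mu}\big)(s_1)=\E_{\pi,\mu}\sum_{h\text{ odd}}\gap_h^\mu(s_h,a_h).
\end{equation}

\paragraph{Dominance}
A pure Markov policy $\pi$ is \emph{dominant} if $\gap_h^\mu(s,\pi_h(s))=0$ for all odd $h$, all $s$ and all pure Markov $\mu$. A game is \emph{dominant} if it has such a policy. It is \emph{strictly dominant} if, at every state of the max-player, the set of actions with zero gap does not depend on $\mu$.

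\begin{Proposition}\label{prop:linear}
If a game is not dominant, then in one of its subgames every learner can be forced to have $\E[\Reg(K)]\ge K\gap^+_{\min}/A$, even if it knows the game.
\end{Proposition}
\begin{proof}
At some odd step $h$ and state $s$, every action $a$ has positive gap against some policy $\mu_a$. Start there, and play $\mu_a$ for a fresh uniform $a$ in each episode. Apply \eqref{eq:split}.
\end{proof}

\paragraph{Linear Games}
A game is \emph{linear} if $r_h(s,a)=\langle\phi(s,a),\rho_h\rangle$ and $\PP_h(s'|s,a)=\langle\phi(s,a),\theta_h(s')\rangle$ for a known map $\phi$ into $\mathbb R^d$. We use the usual normalization: $\|\phi\|\le1$, $\|\rho_h\|\le\sqrt d$ and $\|\sum_{s'}f(s')\theta_h(s')\|\le\sqrt d\|f\|_\infty$ for all $f$. Indicator features make every tabular game linear with $d=\mathcal O(SA)$. The notations $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors.

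\section{Regret Lower Bound of Dominant 2-TBSG}\label{sec:lower}

\begin{Theorem}[Main Theorem 1: Exponential Lower Bound for Dominant Games]\label{thm:lower}
Let $n\ge1$, $H\ge2n+1$ and $S\ge nA+2$. For every learner and every $K$, there is a deterministic dominant game with rewards in $\{0,1\}$ and $\gap^+_{\min}=1$ in which
\[
\E[\Reg(K)]\ge\frac14\min\Big\{\frac K{n+1},\,A^n\Big\}-1 .
\]
The opponent draws its policies independently and uniformly from a set of $n+1$ pure Markov policies.
\end{Theorem}

Take $A=2$ and $K=(n+1)2^n$. The theorem then excludes every bound $\mathrm{poly}(d,H,1/g)K^{1-c}$ with fixed $c>0$. In contrast, a learner controlling both players can learn all reachable transitions of a deterministic game in $2HSA$ episodes. Regret $\mathrm{poly}(S,A,H)\widetilde{\mathcal O}(\sqrt K)$ is also possible if $\mu^k$ is revealed after each episode \cite{LWJ22}.

\subsection{First Step: A Lock Followed by a Reversed Chain}
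We define a game $G_x$ for each word $x\in[A]^n$. It has $2n+1$ rounds, and any further rounds or states are idle. The min-player has two actions, \emph{pass} and \emph{block}.

\paragraph{The lock.}
The initial state is $\ell_1$. In round $i\le n$, the max-player at $\ell_i$ chooses a digit $a\in[A]$ and moves to the min-player's state $o(i,a)$. Blocking there leads, through a private corridor of idle states, to the \emph{exit} $z(i,a)$. Passing leads to $\ell_{i+1}$. The state $\ell_{n+1}$ is idle and leads to the \emph{gate}. We denote the gate by $z(n+1,x_{n+1})$, where $x_{n+1}$ is a dummy symbol.

\paragraph{The chain.}
The state $z(i,a)$ belongs to the min-player and lies in round $2n+2-i$. So the gate comes first, and the exits follow in reverse order. Passing moves along
\[
\text{gate}\longrightarrow z(n,x_n)\longrightarrow z(n-1,x_{n-1})\longrightarrow\cdots\longrightarrow z(1,x_1)\longrightarrow\text{reward }1,
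\]
where an arrow into an exit goes through the last state of its corridor. Every other move at the gate or at an exit leads to an idle sink. There is no other reward.

Each step has at most $nA+2$ states. Only the effects of passing at the gate and at the exits depend on $x$.

\subsection{Second Step: The Secret Word Is Dominant}
\begin{Lemma}\label{lem:dom}
In $G_x$, playing $x_i$ at each $\ell_i$ is dominant, and $\gap^+_{\min}=1$.
\end{Lemma}
\begin{proof}
Fix any pure Markov $\mu$. Let $v_i$ be the value of $z(i,x_i)$. It equals $1$ if $\mu$ passes at all of $z(i,x_i),\dots,z(1,x_1)$, and $0$ otherwise. Hence $v_1\ge v_2\ge\dots\ge v_{n+1}$. All other exits have value $0$.

Let $V_i$ be the best-response value at $\ell_i$, and let $Q_i(a)$ be the value of digit $a$ there. Then
\[
Q_i(x_i)\in\{v_i,V_{i+1}\},\qquad Q_i(a)\in\{0,V_{i+1}\}\quad(a\ne x_i).
\]
Starting from $V_{n+1}=v_{n+1}$, backward induction gives $V_i\le v_i$. Thus $V_{i+1}\le v_{i+1}\le v_i$, and
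\[
Q_i(x_i)\ge V_{i+1}\ge Q_i(a)\qquad(a\ne x_i).
\]
The max-player's other states are idle. All values are $0$ or $1$, so every positive gap is $1$.
\end{proof}

\subsection{Third Step: Hiding the Word}
For $j\in\{0,\dots,n\}$, let $\mu_j$ pass at $o(i,a)$ exactly when
\[
i<j,\qquad\text{or}\qquad i=j\text{ and }a\ne x_i,\qquad\text{or}\qquad i>j\text{ and }a=x_i .
\]
The policy $\mu_0$ passes at the gate and at each $z(i,x_i)$, and blocks at the other exits. For $j\ge1$, the policy $\mu_j$ blocks at the gate and at all exits. The opponent draws $j$ uniformly in each episode.

Compare this with a \emph{reference opponent}, who draws $e$ uniformly from $[n+1]$ in each episode. It passes in rounds before $e$ and blocks from round $e$ on. The learner's observations against it do not depend on $x$. Say that a \emph{hit} occurs when the learner arrives at the gate having played the word $x$ in that episode.

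\begin{Lemma}\label{lem:mask}
The learner's observations up to and including the first hit have the same law against both opponents.
\end{Lemma}
\begin{proof}
Fix digits $a_1,\dots,a_i$. Every $\mu_j$ with $j>i$ passes all of them. Exactly one $j\le i$ does so, namely the last index with $a_j\ne x_j$, or $j=0$ if there is none. Therefore exactly $n+1-i$ policies pass these digits, whatever they are. The same number of values of $e$ do so. The two opponents thus respond in the lock with the same conditional probabilities.

The reference opponent blocks at the gate or exit that is reached, and so does $\mu_j$ for $j\ge1$. Under $\mu_0$, the learner either reaches an exit $z(i,a)$ with $a\ne x_i$, where $\mu_0$ blocks, or makes a hit.
\end{proof}

\subsection{Fourth Step: Counting the Regret}
\begin{Lemma}\label{lem:count}
Let $x$ be uniform and $K'\le K$. If a hit occurs in the first $K'$ episodes with probability at most $1/2$, then $\E[\Reg(K)]\ge\frac12\big(\frac{K'}{n+1}-1\big)$.
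\end{Lemma}
\begin{proof}
Put $m=K'/(n+1)$, the expected number of these episodes that use $\mu_0$. Each of them contains a hit or a wrong digit with gap at least $1$. A hit requires $\mu_0$, and the opponent's draws are independent. Given that a first hit occurs, the expected number of later hits is therefore at most $m$. So the expected number of hits is at most $(1+m)/2$. By \eqref{eq:split}, the expected regret is at least $m-(1+m)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x$ be uniform. Against the reference opponent, each episode is a hit with probability $A^{-n}/(n+1)$. By Lemma~\ref{lem:mask} and a union bound, Lemma~\ref{lem:count} applies with $K'=\min\{K,\lfloor(n+1)A^n/2\rfloor\}$. This gives the stated bound on average over $x$, and hence for some $x$.
\end{proof}

\section{Regret Upper Bound of Dominant 2-TBSG}
The construction above needs both a long horizon and many states. We now show that both are necessary.

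\begin{Theorem}[Main Theorem 2: Logarithmic Regret for Dominant Games]\label{thm:upper}
In every tabular dominant game, against every opponent, Algorithm~\ref{alg:list} satisfies
\[
\E[\Reg(K)]\le\mathcal O\Big(N\cdot\frac{H^{10}SA\,(S+\log(HAK))}{g^2}\Big),\qquad
N=\min\Big\{A^H,\ 3H^2\Big(\frac{41AH^4}g\Big)^S\Big\}.
\]
\end{Theorem}

For $A=2$, $g=1$ and large $K$, the optimal worst-case regret thus lies between $2^{\Omega(\min\{S,H\})}$ and $2^{\mathcal O(\min\{S\log H,\,H\})}S^2\log K$.

\subsection{First Step: Candidate Games and Their Signatures}
Set $\eta=g/(20H^3)$ and $n_0=\lceil2(S+\log(2HSAK))/\eta^2\rceil$. A triple $(h,s,a)$ is \emph{known} if it was visited at least $n_0$ times in earlier episodes. A \emph{candidate} is a dominant game on the same states and actions that fits every known triple. This means that it has the observed reward there, and that its transition law is within $\eta$ in $\ell_1$ of the empirical law of the first $n_0$ visits.

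Hoeffding's inequality and a union bound over sets of states show that one empirical law has error above $\eta$ with probability at most $2^Se^{-n_0\eta^2/2}$. So with probability at least $1-1/K$, the true game $M$ is a candidate in every episode.

Fix a dominant policy $\pi^{M'}$ for each dominant game $M'$. For a candidate $M'$, a pure Markov policy $\mu'$ and an odd step $h$, define the \emph{signature}
\[
\Big(h,\ \ \pi_h^{M'}(\cdot),\ \ \big\lfloor V_{M',h}^{\dagger,\mu'}(\cdot)/\eta\big\rfloor\Big).
\]
It describes a single step, so there are at most $L=H(41AH^4/g)^S$ signatures.

\begin{algorithm}[ht]
\caption{Learning a Dominant Strategy from a List of Representatives}\label{alg:list}
\begin{algorithmic}[1]
\FOR{episode $k\in[K]$}
\STATE For each signature that occurs, choose one pair $(M',\mu')$ producing it and put $\pi^{M'}$ in a new list $\mathcal L$. If there is no candidate, play this episode arbitrarily.
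\IF{$N=A^H$}
\STATE At each move, play uniformly among the distinct actions prescribed there by $\mathcal L$.
\ELSE
\STATE Start with any policy of $\mathcal L$. Before each move, with probability $1/H$, replace it by a uniform member of $\mathcal L$. Follow the current policy.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Second Step: The List Explores or Is Nearly Optimal}
\begin{Lemma}\label{lem:list}
Suppose that $M$ is a candidate. Fix a pure Markov $\mu$, an odd step $t$ and a state $s$. Let $u$ be the maximum over $\pi\in\mathcal L$ of the probability that $(\pi,\mu)$, started at $(t,s)$ in $M$, visits an unknown triple. Then every $\pi\in\mathcal L$ satisfies
\[
V_t^{\dagger,\mu}(s)-V_t^{\pi,\mu}(s)\le4H^2u+g/2 .
\]
\end{Lemma}
\begin{proof}
For odd $h$ with $t\le h\le2H+1$, let
\[
F_h(\pi)=\E_{M,\pi,\mu}\Big[\sum_{i=t}^{h-1}r_i(s_i,a_i)+V_{M,h}^{\dagger,\mu}(s_h)\ \Big|\ s_t=s\Big].
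\]
Then $F_t(\pi)=V_t^{\dagger,\mu}(s)$ and $F_{2H+1}(\pi)=V_t^{\pi,\mu}(s)$. Put $\delta=2H(2H\eta+u)+\eta$.

Consider a candidate $M'$ with $\pi^{M'}\in\mathcal L$ and a policy $\mu'$ with $\|V_{M',h}^{\dagger,\mu'}-V_{M,h}^{\dagger,\mu}\|_\infty\le\eta$. We claim that
\begin{equation}\label{eq:sub}
F_h(\pi^{M'})\ge\max_{\pi\in\mathcal L}F_h(\pi)-2\delta .
\end{equation}
Define $F_h'$ like $F_h$, but in $M'$ and against the opponent that uses $\mu$ before step $h$ and $\mu'$ afterwards. This opponent is again pure and Markov. By dominance, $\pi^{M'}$ maximizes $F_h'$.

For $\pi\in\mathcal L$, couple the trajectories in $M$ and $M'$ up to step $h$. At a known triple the rewards agree, and the transitions differ by at most $\eta$ in total variation. So all states and rewards agree except with probability $2H\eta+u$. Returns lie in $[0,2H]$, and the terminal values differ by at most $\eta$. Hence $|F_h(\pi)-F_h'(\pi)|\le\delta$, which proves \eqref{eq:sub}.

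For $h<2H$, apply \eqref{eq:sub} to the pair $(M',\mu')$ chosen for the signature of $(M,\mu,h)$. Its policy agrees with $\pi^M$ at step $h$, so $F_{h+2}(\pi^{M'})=F_h(\pi^{M'})$. Therefore
\[
\max_{\mathcal L}F_{h+2}\ge\max_{\mathcal L}F_h-2\delta .
\]
There is no loss when $h=t$, because $F_t$ is constant. It follows that $\max_{\mathcal L}F_{2H+1}\ge V_t^{\dagger,\mu}(s)-2(H-1)\delta$.

At $h=2H+1$ all terminal values vanish, so \eqref{eq:sub} applies to every member of $\mathcal L$. Each member is therefore within $2H\delta\le4H^2u+10H^3\eta$ of optimal, and $10H^3\eta=g/2$.
\end{proof}

\subsection{Third Step: Charging Mistakes to Unknown Triples}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an episode at whose start $M$ is a candidate. Condition on the history up to the arrival at $(t,s)$, with $t$ odd, and let $u$ be as in Lemma~\ref{lem:list} for $\mu=\mu^k$. The learner's action is prescribed by a member of $\mathcal L$, so its gap $\gamma$ is at most $4H^2u+g/2$. Since $\gamma=0$ or $\gamma\ge g$, we get $\gamma\le8H^2u$.

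From $(t,s)$ the learner visits an unknown triple with probability at least $u/N$. Under the first rule of play, it gives each trajectory of the policy attaining $u$ at least $A^{-H}$ times its probability. Under the second, it switches to that policy now and keeps it with probability at least $(HL)^{-1}(1-1/H)^{H-1}\ge1/(3HL)$.

Sum over the $H$ odd steps and use \eqref{eq:split}. The regret of the episode is at most $8H^3N$ times the probability that it visits an unknown triple. At most $2HSAn_0$ episodes make such a visit. Episodes in which $M$ is not a candidate contribute at most $2H$ in expectation. The total is at most $16H^4NSAn_0+2H$.
\end{proof}

\section{Polynomial Bounds with Linear Function Approximation}
We now give two ways to recover a polynomial bound. One assumes strict dominance, and the other changes the benchmark.

\subsection{Algorithm and Concentration Property}
Both results use Algorithm~\ref{alg:lsvi}. It plans against an imagined opponent who is confined to a set $\mathcal C_h(s)$ of actions at each state. Let $w_h=\oQ_h-\uQ_h$ be the width of its confidence interval, and set
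\[
\iota=\log\frac{2dHK}g,\quad\beta=CdH\sqrt\iota,\quad\tau=\frac g{12H},\quad\tau_h=\big(3(2H-h)+1\big)\tau,\quad\lambda_h=6H+2h,
\]
where $C$ is a large absolute constant. There are two rules for choosing $\mathcal C_h(s)$.
\begin{itemize}
\item \textbf{Rule I.} The set consists of one action minimizing $w_h(s,\cdot)$.
\item \textbf{Rule II.} Call $a$ \emph{narrow} if $w_h(s,a)\le\tau_h+\tau$. The set consists of all narrow actions and one minimizer $\hat a$ of
\[
c(a)=\oQ_h(s,a)+\lambda_h\big(w_h(s,a)-\tau_h-\tau\big)_+ .
\]
\end{itemize}
Ties are broken in a fixed order. Because these rules are discontinuous, we round the estimates to a fixed finite class $\mathcal N$, constructed in Appendix~\ref{app:conc}. We omit the episode index on the estimates.

\begin{algorithm}[ht]
\caption{LSVI against a Restricted Opponent}\label{alg:lsvi}
\begin{algorithmic}[1]
\FOR{episode $k\in[K]$}
\FOR{$h=2H,\dots,1$}
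\STATE With $\phi_h^i=\phi(s_h^i,a_h^i)$, set $\Lambda_h=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$ and $b_h=\beta\|\phi\|_{\Lambda_h^{-1}}$.
\STATE Write $\widehat B_hf=\phi^\top\Lambda_h^{-1}\sum_{i<k}\phi_h^i\big(r_h(s_h^i,a_h^i)+f(s_{h+1}^i)\big)$.
\STATE $\oQ_h\leftarrow\widehat B_h\oV_{h+1}+b_h$, clipped to $[0,2H]$ and rounded up into $\mathcal N$ by at most $\tau/4$.
\STATE $\uQ_h\leftarrow\widehat B_h\uV_{h+1}-b_h$, clipped to $[0,2H]$ and rounded down into $\mathcal N$ by at most $\tau/4$.
\STATE For odd $h$, let $\oV_h(s),\uV_h(s)$ be the maxima of $\oQ_h(s,\cdot),\uQ_h(s,\cdot)$. For even $h$, let them be the minima over $\mathcal C_h(s)$.
\ENDFOR
\STATE Play the pure Markov policy $\pi_h^k(s)=\arg\max_a\oQ_h(s,a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $V^\circ,Q^\circ$ be the true minimax values of the game in which the min-player is confined to the sets $\mathcal C_h(s)$. Backward induction gives a pure Markov minimizer $\mu^\circ$, with $V^\circ=V^{\dagger,\mu^\circ}\ge V^*$ and $Q^\circ=Q^{\dagger,\mu^\circ}$. This is where the gap of \cite{DYWD21} is useful: \emph{every} restricted game has all its positive gaps at least $g$.

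Write $w_h(s)=\oV_h(s)-\uV_h(s)$. At an odd step, the greedy action $a$ satisfies $w_h(s)\le w_h(s,a)$.

\begin{Lemma}[Concentration Property]\label{lem:conc}
With probability at least $1-1/K$, in every episode and for all $h,s,a$,
\begin{equation}\label{eq:conc}
\uQ_h(s,a)\le Q_h^\circ(s,a)\le\oQ_h(s,a),\qquad
w_h(s,a)\le4b_h(s,a)+\tfrac\tau2+\E_{s'\sim\PP_h(\cdot|s,a)}w_{h+1}(s').
\end{equation}
Moreover, $Z_k=\sum_hb_h(s_h^k,a_h^k)^2$ always satisfies $\sum_kZ_k=\mathcal O(d^3H^3\iota^2)$.
\end{Lemma}

Whether \eqref{eq:conc} holds is determined before the episode starts. Episodes in which it fails contribute at most $2H$ to either expected regret. In the upper bounds below, we condition on the start of an episode in which it holds.

\subsection{Main Theorem for Strictly Dominant Games}
\begin{Theorem}[Main Theorem 3: Inverse-Square Dependence on the Gap]\label{thm:strict}
\leavevmode
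\begin{enumerate}
\item[(a)] In every strictly dominant linear game, against every opponent, Algorithm~\ref{alg:lsvi} with Rule I has $\E[\Reg(K)]\le\mathcal O(d^3H^5\iota^2/g^2)$.
\item[(b)] Let $g\le1/4$ and $n=\lceil4\log_2(1/g)\rceil$. For every learner and every $K$, there are a strictly dominant game with $A=2$, $S=2n+2$, $H=3n+1$ and $\gap^+_{\min}=g$, and an opponent, such that
\[
\E[\Reg(K)]\ge\frac{\min\{K,g^{-2}\}}{100(n+1)}-1 .
\]
\end{enumerate}
\end{Theorem}

Part (b) is proved in Appendix~\ref{app:strict}. It adds a noisy reward advantage of size $g$ to each correct digit of $G_x$. Detecting the advantage takes order $g^{-2}$ episodes, and during that time the learner keeps missing the prize.

\begin{proof}[Proof of (a)]
Let $t$ be the first odd step, if any, at which the learner's action has positive gap against $\mu^k$. By strict dominance its gap against $\mu^\circ$ is also positive. Hence
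\[
g\le V_t^\circ(s_t)-Q_t^\circ(s_t,a_t)\le w_t(s_t,a_t).
\]
Under Rule I, $w_h(s)\le w_h(s,a)$ for every action $a$ at an even step. We can therefore iterate \eqref{eq:conc} along the actual trajectory, whatever the opponent plays. Conditionally on the history through $a_t$, this gives $g\le4\E\sum_{h\ge t}b_h(s_h,a_h)+H\tau$. So the expected sum is at least $g/8$. By Cauchy--Schwarz, the conditional expectation of $Z_k$ is at least $g^2/(128H)$.

Such a step $t$ thus exists with probability at most $128H\,\E[Z_k]/g^2$. No regret is incurred before it, and at most $2H$ in expectation from it on. Summing $256H^2\E[Z_k]/g^2$ over $k$ proves the claim.
\end{proof}

\paragraph{Connection Between the Gap and Strict Dominance.}
Linear features are meant for large state spaces. There, the gap assumption can force strict dominance by itself.

\begin{Proposition}
If $\PP_h(s'|s,a)<\gap^+_{\min}/(2H)$ for all odd $h$ and all $s,a,s'$, then the game is strictly dominant.
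\end{Proposition}
\begin{proof}
Change $\mu$ at one state of one even step. The value of that state changes by at most $2H$. All values and Q-values at earlier steps then move in the same direction, by less than $\gap^+_{\min}$. Those at later steps do not move. So no gap at an odd step can pass between zero and a positive value. Any two pure Markov policies are joined by finitely many such changes.
\end{proof}

\subsection{Main Theorem for the Value of the Game}
\begin{Theorem}[Main Theorem 4: Logarithmic Regret against the Value]\label{thm:nash}
In every linear 2-TBSG, against every opponent, Algorithm~\ref{alg:lsvi} with Rule II has
\[
\E[\NReg(K)]\le\mathcal O\big(d^3H^5\iota^2/g\big).
\]
\end{Theorem}

The difficulty is that the opponent can withhold information by playing a well-estimated action. Rule II makes it pay for doing so. To record the payment, define
\begin{align*}
\Phi_h(s)&=V_h^\circ(s)+\lambda_h\big(w_h(s)-\tau_h-2\tau\big)_+,\\
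\Phi_h(s,a)&=Q_h^\circ(s,a)+\lambda_{h+1}\big(w_h(s,a)-\tau_h\big)_+ .
\end{align*}
Note that $\Phi_{2H+1}(s)=0$. The following lemma is proved in Appendix~\ref{app:pot}.

\begin{Lemma}[Potential Argument]\label{lem:pot}
Assume \eqref{eq:conc}. Then $\Phi_h(s)\le\Phi_h(s,a)$ for the greedy action at odd steps and for every action at even steps. Also, for all $h,s,a$,
\[
\Phi_h(s,a)\le r_h(s,a)+\E_{s'\sim\PP_h(\cdot|s,a)}\Phi_{h+1}(s')+1152H^2b_h(s,a)^2/g .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Iterating Lemma~\ref{lem:pot} along the trajectory gives
\[
V_1^*(s_1^k)\le V_1^\circ(s_1^k)\le\Phi_1(s_1^k)\le V_1^{\pi^k,\mu^k}(s_1^k)+1152H^2\,\E[Z_k]/g .
\]
The last term is nonnegative, so it bounds the $k$th term of $\NReg(K)$. Sum over $k$ and use Lemma~\ref{lem:conc}.
\end{proof}

The self-play theorems of \cite{DYWD21} use only the equilibrium gaps $|V_h^*-Q_h^*|$. These do not suffice here.

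\begin{Proposition}
For every learner and every $K$, there is a game of constant size, with all positive equilibrium gaps at least $1/4$, in which a fixed opponent forces $\E[\NReg(K)]\ge\sqrt K/16$.
\end{Proposition}
\begin{proof}
Let $\varepsilon=1/(4\sqrt K)$. The max-player chooses one of two branches, and the min-player chooses one of two replies. A random transition then produces a Bernoulli reward. In one branch, chosen uniformly and kept secret, the replies have means $(\frac12+\varepsilon,1)$. In the other they have means $(\frac12,0)$. The value is $\frac12+\varepsilon$, and the positive equilibrium gaps are at least $1/4$.

The opponent always uses its first reply. The relative entropy between the two possible laws of the history is at most $16K\varepsilon^2/3=1/3$. By Pinsker's inequality, the learner takes the wrong branch with probability at least $1/4$ in each episode, and it then loses $\varepsilon$.
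\end{proof}

In this example $\gap^+_{\min}=\varepsilon$, and the regret is at least $1/(64\varepsilon)$. So the exponent of $g$ in Theorem~\ref{thm:nash} is optimal as well.

\section{Conclusion}
Competing with the best response to an arbitrary opponent in every subgame requires a dominant strategy. When one exists, logarithmic regret is possible, but at a cost exponential in $\min\{S,H\}$. Strict dominance reduces the cost to a polynomial with $g^{-2}$ dependence. The rate stated in \cite{DYWD21} holds once the benchmark is the value of the game.

Two questions remain. The exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $\mathcal O(\log(AH/g))$. Also, Algorithm~\ref{alg:list} is tabular and searches over all candidate games, and we do not know whether $S$ can be replaced by $d$ in its bound.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
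\paragraph{The finite class.}
Before rounding, each estimate is the clipping of $\langle\phi,v\rangle\pm\beta\sqrt{\phi^\top\Gamma\phi}$, with $\|v\|\le3HK$ and $0\preceq\Gamma\preceq I$. Cover the vectors to accuracy $\tau/16$ and the matrices to Frobenius accuracy $(\tau/16\beta)^2$. Since $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$, this gives a $\tau/8$-net of the estimates in the supremum norm.

Let $\mathcal N$ consist of the net functions shifted by $\pm\tau/8$ and clipped to $[0,2H]$. It permits both roundings, and $\log|\mathcal N|=\mathcal O(d^2(\iota+\log C))$. Under either rule, $\oV_h$ and $\uV_h$ are determined by $h$ and two members of $\mathcal N$. So for each $h$ they lie in a fixed set of at most $2|\mathcal N|^2$ functions with values in $[0,2H]$.

\paragraph{Concentration.}
We use \cite[Theorem 2]{APS11}. For ridge regression with regularizer $I$, Gram matrix $\Lambda$, parameter $v$ and conditionally $R$-sub-Gaussian noise, it states that with probability at least $1-\delta$, at all times,
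\[
\|\hat v-v\|_\Lambda\le R\sqrt{\log\det\Lambda+2\log(1/\delta)}+\|v\| .
\]
For fixed $f$ with values in $[0,2H]$, the function $r_h+\PP_hf$ is linear with $\|v\|\le3H\sqrt d$, and we may take $R=H$. Also $\log\det\Lambda_h\le d\log(1+K)$. Take $\delta=1/(4HK|\mathcal N|^2)$ and a union bound. For a large absolute $C$, with probability at least $1-1/K$,
\[
|\widehat B_hf-r_h-\PP_hf|\le b_h\qquad\text{for }f\in\{\oV_{h+1},\uV_{h+1}\}
\]
at all steps of all episodes. On this event, backward induction gives
\[
\uQ_h\le r_h+\PP_h\uV_{h+1}\le Q_h^\circ\le\min\{2H,\,r_h+\PP_h\oV_{h+1}\}\le\oQ_h .
\]
The induction passes to $\uV_h\le V_h^\circ\le\oV_h$ because all three optimize over the same actions. On the same event,
\[
\oQ_h\le r_h+\PP_h\oV_{h+1}+2b_h+\tau/4,\qquad \uQ_h\ge r_h+\PP_h\uV_{h+1}-2b_h-\tau/4 .
\]
Subtracting proves \eqref{eq:conc}.

Finally, the elliptical potential lemma \cite[Lemma 11]{APS11} gives $\sum_k\|\phi_h^k\|^2_{\Lambda_h^{-1}}\le2d\log(1+K)$ for each $h$. Hence $\sum_kZ_k\le4Hd\beta^2\log(1+K)=\mathcal O(d^3H^3\iota^2)$.\qed

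\section{Proof of Theorem~\ref{thm:strict}(b)}\label{app:strict}
\paragraph{The game.}
Take $G_x$ with $A=2$, and stretch each round of the lock into a \emph{stage} of two rounds. Digit $a$ at $\ell_i$ now leads to an idle state $(i,a,\xi)$, where $\xi\in\{0,1\}$ is a coin with mean $\frac12+g\,\mathbf 1\{a=x_i\}$. This state pays $\xi$. It leads to an idle state that remembers only $(i,a)$, and then to $o(i,a)$. Each corridor pays $\frac12+g$ during every stage that it skips. The rest of the game is unchanged. There are $3n+1$ rounds and at most $2n+2$ states per step.

Each remaining stage now adds $\frac12+g$ to the expected return, both in a corridor and after a correct digit. After a wrong digit it adds $\frac12$. By Lemma~\ref{lem:dom} and backward induction, against every $\mu$ the correct digit has gap $0$ and the wrong digit has gap $g$ or $1+g$. The gaps at even steps remain $0$ or $1$. So the game is strictly dominant with $\gap^+_{\min}=g$.

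\paragraph{The probability of a hit.}
Use the opponents of Section~\ref{sec:lower}, with stages in place of rounds. Neither opponent looks at the coins, so Lemmas~\ref{lem:mask} and~\ref{lem:count} hold with the same proofs. Put $K'=\lfloor\min\{K,g^{-2}/50\}\rfloor$. Then $K'\le2^{n/2}$ and $n\ge8$.

Let $P$ be the joint law of a uniform $x$ and the first $K'$ episodes against the reference opponent. Let $P_0$ be the same law with all coins fair. Under $P_0$ the history is independent of $x$, so a hit has probability $\alpha_0\le K'2^{-n}\le2^{-n/2}$. There are at most $nK'$ coins, and each contributes at most $4g^2$ to the relative entropy.

Let $\alpha$ be the probability of a hit under $P$. The data processing inequality gives
\[
\alpha\cdot\frac n2\log2-\log2\le\mathrm{KL}(P\|P_0)\le4g^2nK'\le0.08\,n .
\]
Thus $\alpha\le0.16/\log2+2/n<1/2$. By Lemmas~\ref{lem:mask} and~\ref{lem:count}, some $x$ has expected regret at least $\frac12\big(\frac{K'}{n+1}-1\big)$, which implies the stated bound.\qed

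\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
For $h\in[2H]$, the parameters satisfy
\[
\tau_h=\tau_{h+1}+3\tau,\qquad\tau_h+2\tau\le6H\tau=g/2\le\lambda_h\tau,\qquad\lambda_{h+1}=\lambda_h+2\le12H .
\]
Fix $h$ and $s$. Abbreviate $w_h(s,a)$ to $w(a)$, and likewise for the Q-functions.

\paragraph{Odd steps.}
Let $a$ be greedy and $\gamma=V_h^\circ(s)-Q^\circ(a)$. By \eqref{eq:conc}, $\gamma\le w(a)$. If $\gamma>0$, then $w(a)\ge g\ge2\tau_h$. In all cases, therefore, $\gamma\le2(w(a)-\tau_h)_+$. Together with $w_h(s)\le w(a)$ and $\lambda_{h+1}=\lambda_h+2$, this gives $\Phi_h(s)\le\Phi_h(s,a)$.

\paragraph{Even steps.}
Evaluating at a minimizer of $\uQ$ over $\mathcal C_h(s)$ shows that $w_h(s)\le\max\{\tau_h+\tau,w(\hat a)\}$. Also $V_h^\circ(s)\le\oQ(\hat a)$. Therefore
\begin{equation}\label{eq:even}
\Phi_h(s)\le V_h^\circ(s)+\lambda_h\big(w(\hat a)-\tau_h-2\tau\big)_+\le c(\hat a).
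\end{equation}
Let $a$ be any action. There are three cases.
\begin{itemize}
\item Suppose that $a$ is not narrow. Using $\oQ(a)\le Q^\circ(a)+w(a)$,
\[
\Phi_h(s)\le c(a)\le Q^\circ(a)+(\lambda_h+1)\big(w(a)-\tau_h\big)+\tau_h-\lambda_h\tau\le\Phi_h(s,a).
\]
\item Suppose that $a$ is narrow and $w(\hat a)\le\tau_h+2\tau$. Since $a\in\mathcal C_h(s)$, \eqref{eq:even} gives $\Phi_h(s)\le V_h^\circ(s)\le Q^\circ(a)\le\Phi_h(s,a)$.
\item Suppose that $a$ is narrow and $w(\hat a)>\tau_h+2\tau$. Then the second inequality of \eqref{eq:even} has slack at least $\lambda_h\tau$. Since $c(a)=\oQ(a)$ and $w(a)\le\lambda_h\tau$,
\[
\Phi_h(s)\le c(\hat a)-\lambda_h\tau\le\oQ(a)-w(a)\le Q^\circ(a)\le\Phi_h(s,a).
\]
\end{itemize}

\paragraph{Transitions.}
By \eqref{eq:conc}, the identity $\tau_h=\tau_{h+1}+3\tau$, and subadditivity and convexity of the positive part,
\[
\big(w(a)-\tau_h\big)_+\le\big(4b_h(s,a)-\tau/2\big)_++\E_{s'}\big(w_{h+1}(s')-\tau_{h+1}-2\tau\big)_+ .
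\]
The inequality $(y-y_0)_+\le y^2/(4y_0)$ for $y_0>0$ bounds the first term on the right by $8b_h(s,a)^2/\tau$. Multiply by $\lambda_{h+1}$ and add $Q_h^\circ=r_h+\PP_hV_{h+1}^\circ$. The error term is at most $96Hb_h(s,a)^2/\tau=1152H^2b_h(s,a)^2/g$.\qed

\end{document}
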